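# Beyond Two States: Response Curves and the Optimal Accuracy Exponent for Probabilistically Fair Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

ProbFair (Herlihy et al., KDD 2023) gives each two-state arm of a restless bandit a fixed pull probability between fairness bounds. It maximizes steady-state reward within a factor 1−ε in time O(kN/ε³), using the fact that an arm's reward is increasing and either concave or convex in its pull probability. We determine how far these results extend.

Under the stochastic-dominance form of ProbFair's structural constraints, the adherence curves of finite-state arms are exactly the rational functions from [0,1] to (0,1) with positive derivative. For any arms with positive transition matrices, we solve the ProbFair program in time ε^{-1/2}·poly(L, log 1/ε), where L is the input length. Under the Strong Exponential Time Hypothesis (SETH), the exponent 1/2 is optimal as soon as arms have three states, or two states and two types of pull. In the original model, poly(L, log 1/ε) time suffices.

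## 1 Introduction

Restless multi-armed bandits model the repeated allocation of a scarce intervention among patients whose condition keeps changing. A planner who only maximizes reward may never treat some of them. Herlihy, Prins, Srinivasan and Dickerson [7] address this with ProbFair, which pulls arm i with a fixed probability p_i ∈ [ℓ,u] at every step and chooses these probabilities to maximize steady-state reward.

Their method needs two states and two actions. Their own application, adherence to sleep apnea therapy, starts from a three-state model that they reduce to two states, and they name larger state and action spaces as future work. We show that the problem changes with the first additional state or action, and we measure the change.

Our contributions are as follows.

**(i) A characterization of response curves.** For structured arms with any finite number of states, steady-state adherence is a rational function of the pull probability, with values in (0,1) and positive derivative. Every such function occurs (Theorem 4.3).

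**(ii) A lower bound.** Fix any rational bounds ℓ<u. For structured three-state arms, and for structured two-state arms with two pull types, computing a (1−ε)-approximation is NP-hard when ε is given in binary. Under SETH it cannot be done in time 2^{o(N)}·poly(L)·ε^{-(1/2−γ)} for any γ>0 (Theorem 4.5).

**(iii) A matching algorithm.** Time ε^{-1/2}·poly(L, log 1/ε) suffices for positive transition matrices with any number of states and pull types, and for all fairness bounds (Theorem 4.6). For structured two-state arms with one pull type, the factor ε^{-1/2} disappears (Theorem 4.7).

## 2 Restless Multi-Armed Bandit Model

**States, actions, and rewards.** An arm has states 0,…,S−1, a passive matrix P⁰, a pull matrix P¹, and a nondecreasing reward r with values in [0,1]. All transition probabilities are positive. An *adherence reward* has the form r(s)=1[s≥s₀] with 1≤s₀≤S−1.

**Structural constraints.** Let G^a(s,j)=Σ_{s'≥j}P^a(s,s'). An arm is *structured* if, for each 1≤j≤S−1, the tail G^a(s,j) is strictly increasing in s and in a. For S=2 these are exactly the four constraints of [7].

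**Response curves.** An arm pulled independently with probability p moves by P_p=(1−p)P⁰+pP¹. Let π_p be its stationary distribution. Its *response curve* is f(p)=π_p·r.

**Pull types.** We also allow an arm to have several pull matrices, each using one unit of budget. The planner assigns the arm one of them, so f is the maximum of the corresponding curves. The arm is structured if every type is. Arms have one type unless we say otherwise.

**Objective and constraints.** Given N arms, an integer k, and 0≤ℓ≤k/N≤u≤1, the ProbFair program is

$$\mathrm{OPT}=\max\Big\{\sum_{i=1}^N f_i(p_i)\;:\;p_i\in[\ell,u],\ \sum_i p_i=k\Big\}.$$

Dependent rounding [13] implements any feasible vector with exactly k pulls per step. In the computational results, the data are rational with total bit length L, and 0<ε<1. An *ε-solution* is a feasible rational vector of value at least (1−ε)OPT.

## 3 Context, Motivation & Related Work

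### 3.1 Background: ProbFair

Herlihy et al. show that a two-state response curve is nondecreasing and is either concave or strictly convex. An exchange argument leaves at most one convex arm strictly between ℓ and u. They then search a grid for the best split of the budget between concave and convex arms, in stated time O(kN/ε³). We use their exchange argument in both of our algorithms.

### 3.2 Motivation: Why the Exponent Is One Half

We use the following result of Abboud, Bringmann, Hermelin and Shabtay [1].

> Under SETH, for every γ>0 there is δ>0 such that Subset Sum with n items and target T cannot be solved in time O(T^{1−γ}2^{δn}).

For ordinary knapsack, accuracy below 1/T solves Subset Sum, so this excludes running time poly(L)·ε^{-(1−γ)}. Response curves are smooth, and missing a preferred probability by 1/T can cost as little as 1/T². This suggests exponent 1/2.

Proving it takes two steps. The lower bound must encode arbitrary item sizes in small arms that obey the structural constraints. The algorithm must cope with curvature that has no uniform bound near p=0 and p=1, where a uniform grid of width √ε is too coarse.

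### 3.3 Additional Related Work

Later work on fair restless bandits studies window constraints [8], long-term activation rates [17], and fairness of exposure [12]. Wang et al. [17] note that ProbFair's guarantees do not readily extend beyond two states. We know of no earlier lower bound or faster scheme for the ProbFair program. Azar et al. [5] solve a related concave problem for web crawling exactly.

Encoding Subset Sum by a nonconvex penalty goes back to Sahni [11]. Vavasis [15] approximates indefinite quadratic knapsack, and Srivastava and Bullo [14] study knapsack with sigmoid utilities. Second-order grid error and dynamic programming are standard tools for such problems. Vlassis et al. [16] prove NP-hardness for state-blind stochastic controllers whose numbers of states and actions grow with the input. Our hard arms have constant size.

Mossel and Peres [10] characterize the coins that finite automata can simulate by rational functions. The work closest to Theorem 4.3 is that of Morina, Łatuszyński, Nayar and Wendland [9]. They obtain rational functions from monotone birth–death chains with "ladder" stationary laws, summed over unrestricted sets of states. The ladder idea is theirs. We add positivity, strict dominance, and a reward that is a single threshold, which together give an exact characterization.

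## 4 Methodological Approach

**Overview.** We first build structured arms with a prescribed stationary law. This construction yields both the characterization and the hard three-state arms. We then give the algorithms. Appendix A contains complete proofs.

### 4.1 Which Response Curves Occur

**Lemma 4.1.** *Let n≥1 and c₀,…,c_n>0. Let α and β be affine and positive on [0,1], with α strictly increasing and β strictly decreasing. Some structured arm on {0,…,n} has π_p(s) ∝ c_s α(p)^s β(p)^{n−s}.*

**Lemma 4.2.** *Take a structured arm with stationary law π_p. Let R be a strictly increasing function of its state, with 0<R<1−γ for some γ>0. Some structured arm with twice as many states and an adherence reward has response curve π_p·R+γp.*

**Theorem 4.3.** *A function f on [0,1] is the response curve of a structured arm with an adherence reward if and only if it is rational, has no pole in [0,1], and satisfies 0<f<1 and f′>0 throughout [0,1].*

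*Proof sketch.* Differentiating the stationary equation gives necessity. For sufficiency, expand the numerator and denominator of f−γp in a Bernstein basis of high degree. The ratios of their coefficients increase, so they serve as R on an arm from Lemma 4.1. Then apply Lemma 4.2. ∎

Thus the monotonicity theorem of [7] extends to all structured arms. Its curvature theorem has no analogue that holds for all state spaces, since any number of inflection points can occur.

### 4.2 The Lower Bound

Let **Class A** consist of structured three-state arms with reward 1[s=2]. Let **Class B** consist of structured two-state arms with two pull types and reward r(s)=s.

**Lemma 4.4.** *Fix rationals 0≤ℓ<u≤1 and one of the two classes. There are rationals x and c,c′,Δ>0, with [x,x+Δ]⊆[ℓ,u], for which the following holds. Given a rational θ∈[x+Δ/8,x+Δ], one can construct in polynomial time an arm of the class such that, on [ℓ,u],*

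$$f(p)=d_\theta+cp-e(p),\qquad e(x)=e(\theta)=0,\qquad e(p)\ge c'\,\mathrm{dist}(p,\{x,\theta\})^2,$$

*where d_θ does not depend on p.*

**Theorem 4.5.** *Fix rationals 0≤ℓ<u≤1 and one of the two classes. Subset Sum with n items and target T reduces in polynomial time to finding an ε-solution for that class, with N=O(n) and 1/ε=O(n⁵T²). Consequently:*

1. *No algorithm runs in time poly(L, log 1/ε), unless P=NP.*
2. *Under SETH, no algorithm runs in time 2^{o(N)}·poly(L)·ε^{-(1/2−γ)}, for any γ>0.*

*Proof sketch.* All arms share the slope c, so only the penalties e depend on the allocation. They all vanish exactly when the budget is a sum of preferred probabilities. Padding keeps the two preferred probabilities of each arm a constant distance apart. ∎

### 4.3 Computing the p_i's

**Theorem 4.6.** *For arms with positive transition matrices, any number of states and pull types, and any 0≤ℓ≤k/N≤u≤1, an ε-solution can be computed deterministically in time ε^{-1/2}·poly(L, log 1/ε). The arms need not be structured.*

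*Proof sketch.* Guess the arm whose optimal probability is farthest from {ℓ,u}, and guess that distance σ. Let the other arms book budget on a grid of width about σ√ε, paying a quadratic penalty for the difference between booked and actual use. The booked amounts lie in two intervals of length O(σ), so the table size does not depend on σ. The guessed arm absorbs the total difference, and the penalties pay for its second-order loss. ∎

**Theorem 4.7.** *For structured two-state arms with one pull type, an ε-solution can be computed in time poly(L, log 1/ε).*

*Proof sketch.* Enumerate the fractional convex arm and the number of convex arms at u. The remaining optimality conditions are piecewise linear in the inverse square root of the Lagrange multiplier. ∎

## 5 Conclusion and Future Work

Under SETH, the optimal exponent of 1/ε in the ProbFair program is 0 in the original model and 1/2 once a third state or a second pull type is allowed. These results concern stationary, state-agnostic policies and the dependence on accuracy. We have not optimized the polynomial factors in L. Two questions remain: the best joint dependence on N and ε, and the number of states needed to realize a given response curve.

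## Appendix A: Proofs

### A.1 Response Curves

**Proof of Lemma 4.1.** Let η>0. For 1≤e,j≤n put V(e,j)=η^{1+|e−j|}, and put V(0,j)=V(n+1,j)=0. Define tails

$$G_p(s,j)=1[s\ge j]+\frac{\alpha(p)V(s+1,j)-\beta(p)V(s,j)}{c_s}\qquad(1\le j\le n),$$

with G_p(s,0)=1 and G_p(s,n+1)=0. Uniformly in p, as η→0,

$$G_p(s,j)=\big(\alpha/c_s+O(\eta)\big)\eta^{j-s}\quad(j>s),$$

$$1-G_p(s,j)=\big(\beta/c_s+O(\eta)\big)\eta^{s-j+1}\quad(j\le s).$$

For small η, the tails therefore strictly decrease in j and define a positive stochastic matrix. For 1≤j≤n they also strictly increase in s. They are affine in p, and strictly increasing in p because at least one of V(s,j) and V(s+1,j) is positive. Taking p=0 and p=1 gives a structured arm.

With w_s=c_sα^sβ^{n−s}, we have

$$\sum_s w_s\big(G_p(s,j)-1[s\ge j]\big)=\sum_s\big(\alpha^{s+1}\beta^{n-s}V(s+1,j)-\alpha^s\beta^{n-s+1}V(s,j)\big).$$

This sum telescopes to zero, so w is stationary. The required size of η depends only on n and on positive upper and lower bounds for α, β and the c_s. ∎

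**Proof of Lemma 4.2.** Let the given arm have S states, and choose η>0 smaller than all its transition probabilities. The new states are pairs (b,s) with b∈{0,1}, ordered first by b and then by s. Put

$$m^a(b,s)=\tfrac12\big(b+R(s)+\gamma a\big)\in(0,1).$$

This is strictly increasing in (b,s) and in a. Writing m=m^a(b,s), define

$$\hat P^a\big((b,s),(b',s')\big)=1[b'=b]\big(P^a(s,s')-\eta\big)+\eta\big(b'm+(1-b')(1-m)\big).$$

The entries are positive and the rows sum to one.

Consider the tail at a threshold (b′,j)≠(0,0). The first term contributes 0 if b<b′, and 1−Sη if b>b′. If b=b′, it contributes G^a(s,j)−η(S−j), which lies between those two values. So its contribution is nondecreasing in (b,s) and in a. The second term contributes η(S−j)m if b′=1, and η(S−j+jm) if b′=0, where j≥1. Both are strictly increasing in m. Hence the new arm is structured.

The coordinate s moves by P^a, so its stationary law is π_p. The conditional mean of the next bit is (1−Sη)b+Sηm. In steady state this gives

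$$\mathbb E b=\mathbb E m=\tfrac12(\mathbb E b+\pi_p\cdot R+\gamma p).$$

Thus the adherence reward b has mean π_p·R+γp. ∎

**Proof of Theorem 4.3.** *Necessity.* Since P_p is positive, π_p is positive and is a rational function of p with no pole in [0,1]. Hence 0<f<1. Differentiation gives π′_p(I−P_p)=π_p(P¹−P⁰), and π′_p has total mass zero. Therefore

$$f'(p)=\sum_{t\ge0}\pi_p(P^1-P^0)P_p^t\,r.$$

The structural constraints make each P_p^t r nondecreasing and each summand nonnegative. The summand for t=0 is positive.

*Sufficiency.* Choose δ,γ>0 so small that g(p)=f(p)−γp has no pole, takes values in (0,1−γ), and has positive derivative on [−δ,1+δ]. Put θ=(p+δ)/(1+2δ). Write g=A(θ)/B(θ), where A and B are polynomials and B>0 on [0,1].

For a polynomial Q and n≥deg Q, define its Bernstein coefficients by

$$Q(\theta)=\sum_{s=0}^n Q_n[s]\binom ns\theta^s(1-\theta)^{n-s}.$$

For Q=θ^d they equal s(s−1)⋯(s−d+1)/(n(n−1)⋯(n−d+1)). By linearity, uniformly in s as n→∞,

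$$Q_n[s]=Q(s/n)+o(1),\qquad n\big(Q_n[s+1]-Q_n[s]\big)=Q'(s/n)+o(1).$$

So for large n we have B_n[s]>0 and R(s):=A_n[s]/B_n[s]∈(0,1−γ). Moreover,

$$n\big(R(s+1)-R(s)\big)=(A/B)'(s/n)+o(1)>0.$$

Apply Lemma 4.1 with α=θ, β=1−θ and c_s=$\binom ns$B_n[s]. The resulting arm has π_p·R=A/B=g(p). Lemma 4.2 now gives f. ∎

### A.2 The Lower Bound

**Proof of Lemma 4.4.** *Class A.* Take x=ℓ and Δ=u−ℓ. Put t=p+3, t₀=ℓ+3 and t₁=θ+3, and define

$$\omega=\frac{t_1+2t_0}{3t_0}\in(1,10/9],\qquad \alpha=\omega t-\frac{2t_1}{3},\qquad\beta=t-\alpha.$$

On [0,1], α strictly increases, β strictly decreases, and both lie in [1/3,4]. Apply Lemma 4.1 with weights (1,2,1) and an absolute rational constant η. The resulting arm has

$$f(p)=\frac{\alpha^2}{(\alpha+\beta)^2}=\Big(\omega-\frac{2t_1}{3t}\Big)^2.$$

Factoring the difference of squares, with c=4/(9t₀), gives

$$f(p)-f(\ell)=\frac{2t_1}{3}\Big(\frac1{t_0}-\frac1t\Big)\Big(\frac43-\frac{2t_1}{3t}\Big)=c(p-\ell)\Big(1-\frac{(p-\theta)^2}{(p+3)^2}\Big).$$

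Thus e(p)=c(p−ℓ)(p−θ)²/(p+3)². If p is nearer to ℓ than to θ, then |p−θ|≥Δ/16 and p−ℓ≥(p−ℓ)². Otherwise p−ℓ≥Δ/16. In both cases c′=(c/16)(Δ/16)² works.

*Class B.* Take x=(ℓ+u)/2 and c=(1+x²/2)/(2(1+x)²). Put κ(y)=2c(1+y)², so that κ(x)=1+x²/2. By continuity, there is a rational Δ∈(0,u−x] such that 1<κ(y)<1+y² on [x,x+Δ].

Set P⁰(0,1)=P⁰(1,0)=η. For y∈[x,x+Δ], define the pull type y by

$$P^1(0,1)=\eta\Big(1+\frac{\kappa(y)+1}{y^2}\Big),\qquad P^1(1,0)=\eta\Big(1-\frac{\kappa(y)-1}{y^2}\Big).$$

For a small rational constant η, every such type is positive and structured. Its curve is

$$\frac{P_p(0,1)}{P_p(0,1)+P_p(1,0)}=\frac12+\frac{c(1+y)^2p}{p+y^2}=\frac12+c(p+1)-\frac{c(p-y)^2}{p+y^2}.$$

Give the arm the types x and θ. Since p+y²≤2, the maximum of their curves has the required form with c′=c/2. ∎

**Proof of Theorem 4.5.** Let the items be integers v₁,…,v_n∈[0,T], with T≥1. By adding zeros, assume n≥4/Δ. Put M=nT+1 and N=2n. Let w₁,…,w_N consist of the numbers M+v_i together with n copies of M.

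A subset of m of these weights has sum in [mM,(m+1)M). Hence some subset sums to W=nM+T if and only if the original instance is solvable.

Choose an integer k with D:=k−Nx∈[nΔ/4,nΔ/2]. Then k/N∈[ℓ,u]. Put δ=D/W and θ_i=x+δw_i. Since M≤w_i≤2M and nM≤W≤(n+1)M,

$$\Delta/8\le\delta w_i\le\Delta,\qquad\text{and so}\qquad \delta\ge\Delta/(16M).$$

Let arm i be the arm of Lemma 4.4 for θ_i. Every feasible p has value U−Σe_i(p_i), where U=Σd_{θ_i}+ck. Take

$$\varepsilon=\min\{1/2,\ c'\delta^2/(2N^3)\},$$

so that 1/ε=O(n⁵T²).

Given an ε-solution, round each p_i to the nearer of x and θ_i. Accept if the weights of the arms rounded to θ_i sum to W. This never accepts an unsolvable instance.

On a solvable instance all the penalties can vanish, so U=OPT≤N. An ε-solution then has Σe_i(p_i)≤εN<c′δ²/N². Each coordinate therefore moves by less than δ/N in the rounding. The rounded sum differs from k by less than δ, and both numbers lie in Nx+δℤ. They are equal, and we accept.

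Part 1 follows from the NP-hardness of Subset Sum. For part 2 we may assume γ<1/2. Such an algorithm would solve Subset Sum in time 2^{o(n)}·T^{1−2γ}·poly(log T), contradicting the result quoted in Section 3.2. ∎

### A.3 The General Algorithm

Write "poly" for poly(L, log 1/ε), and let S be the largest number of states. We use two standard facts.

- Real roots of a univariate rational polynomial can be isolated and approximated in time polynomial in its degree, its bit length and the number of output bits [6].
- The (max,+) convolution of an arbitrary sequence with a concave sequence, including the maximizers, takes a linear number of arithmetic operations [2, 4].

We treat one pull type first.

**Lemma A.1.** *A response curve is a ratio A/B of polynomials of degree less than S, computable in polynomial time, with B>0 on [0,1]. It satisfies |f′|≤2S·2^L. For m=min(p,1−p)>0, it also satisfies*

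$$|f'(p)|\le 2Sf(p)/m,\qquad |f''(p)|\le 6S^2f(p)/m^2.$$

*Proof.* By the Markov chain tree theorem [3], π_p(s) is proportional to the principal minor of I−P_p that omits s, and this minor is a sum of products of fewer than S entries of P_p. Each entry z(p) is affine and at least 2^{−L} on [0,1]. Hence |z′|≤z/m and |z′|≤2^L z.

Both A and B are nonnegative combinations of these products. Each therefore satisfies |Q′|≤(S/m)Q, |Q″|≤(S/m)²Q and |Q′|≤S2^L Q. The quotient rule gives the claims. ∎

**Proof of Theorem 4.6.** Assume N≥2, ℓ<u and OPT>0, since the other cases are immediate. The algorithm tries every value of each guess below and returns the best feasible vector found. We prove an error of O(ε), which suffices after dividing ε by a constant.

*Step 1: Guesses.* We have 2^{−2L}≤OPT≤N. Guess a power of two and rescale all rewards so that 1≤OPT<2. The curves now have a Lipschitz constant Λ=2^{O(L)}, with Λ≥1. Fix an optimum p\*, and let d be a common denominator of ℓ and u.

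Suppose every p\*_i is within ε/(NdΛ) of {ℓ,u}. Rounding to the nearest endpoints changes the sum by less than 1/d, so it does not change the sum at all. It loses at most ε. The best vector in {ℓ,u}^N is found by sorting the differences f_i(u)−f_i(ℓ), which settles this case.

Otherwise, guess an arm j farthest from {ℓ,u}, and a power of two σ with

$$\sigma\le\mathrm{dist}(p_j^*,\{\ell,u\})<2\sigma.$$

There are poly such guesses.

At most one arm has both p\*_i∈(ℓ,u) and f″_i(p\*_i)>0. If two did, a small transfer between them in one direction or the other would improve p\*. We can therefore guess j′≠j such that every i∈I:=[N]∖{j,j′} has p\*_i in

$$C_i=\{p\in[\ell,u]: f_i(p)\le2,\ \text{and either } p\in\{\ell,u\}\text{ or } f_i''(p)\le0\}.$$

This set is a union of O(S) closed intervals, possibly single points, on each of which f_i is concave. We call them *pieces*.

*Step 2: A smoothed table.* Put ρ=σ/(8S) and K=8N²/ρ². Let h be a power of two between ρ√ε/(8N²) and ρ√ε/(4N²), so that 2KNh²≤ε. Let Y be the set of points of hℤ within 4σ of ℓ or u. It is the union of two runs, each of H=O(SN²/√ε) consecutive grid points.

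For each attainable sum b, define

$$\Phi(b)=\max\Big\{\sum_{i\in I}\big(f_i(p_i)-K(p_i-y_i)^2\big): p_i\in C_i,\ y_i\in Y,\ \sum_{i\in I}y_i=b\Big\}.$$

We claim that in total time H·poly we can find, for every b, rational points p̂_i∈[ℓ,u] and ŷ_i∈Y such that:

- Σŷ_i=b;
- f_i(p̂_i)≤3 for every i∈I;
- the objective at these points is at least Φ(b)−ε.

For a piece C of arm i, consider the Moreau envelope

$$g(y)=\max_{p\in C}\big(f_i(p)-K(p-y)^2\big).$$

It is concave in y, because the expression being maximized is jointly concave. The maximizer is an endpoint of C or a root of a polynomial of degree O(S). For each y∈Y, compute g(y) to within ε/(4N). Also compute a rational point of [ℓ,u] within 1/Λ of the maximizer whose objective is within ε/(4N) of g(y).

On each run of Y, replace the computed values by their least concave majorant. They remain within ε/(4N) of g, since g is concave.

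Now add the arms of I one at a time. The attainable sums form at most N+1 runs, each of length at most NH. Adding an arm therefore takes O(NS) convolutions of a table run with a concave sequence. All numbers have poly bits. Backtracking recovers the points, with total error at most 3ε/4. This proves the claim.

*Step 3: Completion.* For each b, maximize f_j(p_j)+f_{j′}(p_{j′}) to within ε, subject to

$$p_j,p_{j'}\in[\ell,u],\qquad p_j+p_{j'}=k-\sum_{i\in I}\hat p_i.$$

Skip b if this is infeasible. This is a univariate rational problem, solved in poly time. The whole algorithm takes ε^{-1/2}·poly time.

*Step 4: Analysis of the correct guesses.* Every point within ρ of p\*_j lies in [ℓ,u] and has min(p,1−p)≥σ/2. Lemma A.1 gives |f′_j|≤f_j/(2ρ) there. Hence f_j≤2e^{1/2}<4 and |f″_j|≤2/ρ² on that interval. With λ=f′_j(p\*_j), we obtain |λ|≤1/ρ and

$$f_j(p_j^*-z)\ge f_j(p_j^*)-\lambda z-z^2/\rho^2\qquad(|z|\le\rho).\tag{1}$$

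Put μ=λ/(2K), so |μ|≤σ. For i∈I, let y_i be a grid point nearest to p\*_i−μ. Since p\*_i is within 2σ of {ℓ,u}, we have y_i∈Y. Consider the table entry b=Σy_i, and write

$$\xi_i=p_i^*-y_i-\mu,\qquad \hat\xi_i=\hat p_i-\hat y_i-\mu,\qquad z=\sum_{i\in I}(\hat p_i-p_i^*).$$

Then |ξ_i|≤h and z=Σ(ξ̂_i−ξ_i). Since K(μ+ξ)²=Kμ²+λξ+Kξ², the guarantee of Step 2 gives

$$\sum_{I} f_i(\hat p_i)\ge\sum_I f_i(p_i^*)+\lambda z+K\sum_I\hat\xi_i^2-K\sum_I\xi_i^2-\varepsilon.$$

By Cauchy–Schwarz, z²≤2N(Σξ̂_i²+Σξ_i²). Together with 2KNh²≤ε, this yields

$$\sum_I f_i(\hat p_i)\ge\sum_I f_i(p_i^*)+\lambda z+4Nz^2/\rho^2-2\varepsilon.\tag{2}$$

The left side is at most 3(N−2). If |z|≥ρ, the right side would be at least 4N−3, which is impossible. So |z|<ρ, and the pair (p\*_j−z, p\*_{j′}) is feasible in Step 3.

Adding (1) and (2) cancels λz and leaves a nonnegative multiple of z². The completed vector thus has value at least OPT−3ε≥(1−3ε)OPT.

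*Step 5: Several pull types.* Run the analysis with the types used by a fixed optimum. Guess the types of j and j′. For each other arm, include the pieces of all its types in Step 2. In the endpoint case of Step 1, use the best type at each endpoint. The running time grows by a factor poly(L). ∎

### A.4 Two States

**Proof of Theorem 4.7.** A structured two-state curve has the form

$$f_i(p)=f_i(0)+\frac{D_i\,p}{b_i(b_i+c_ip)},\qquad f_i'(p)=\frac{D_i}{(b_i+c_ip)^2},$$

where D_i≥0 and b_i+c_ip=P_p(0,1)+P_p(1,0)≥2^{−L}. We may assume OPT≥2^{−2L}. Replace each D_i by a nearby square d_i², with d_i a positive rational. With poly bits, this changes the objective everywhere by at most εOPT/2. We solve the perturbed problem exactly.

Arms with c_i>0 are strictly concave, and the others are convex. By the exchange argument, some optimum has all convex arms except possibly one, j, in {ℓ,u}. Enumerate j and the number m of other convex arms at u. By swapping, these may be taken to be the m with the largest f_i(u)−f_i(ℓ). If there are no convex arms, omit j below.

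All derivatives are positive, so the optimum has a positive Lagrange multiplier, which we write as τ^{−2}. Each concave arm satisfies

$$p_i=\min\big\{u,\ \max\{\ell,\ (d_i\tau-b_i)/c_i\}\big\}.$$

Arm j satisfies one of p_j=ℓ, p_j=u, or b_j+c_jp_j=d_jτ.

The displayed formulas are affine in τ on each of O(N) closed intervals with rational breakpoints. Fix one interval and one alternative for j. Together with the budget equation and p_j∈[ℓ,u], we obtain a rational linear system in (τ,p_j).

Every solution of this system is a feasible allocation. Along any segment of solutions, all coordinates that move have the same derivative τ^{−2}, and their sum is fixed. The objective is therefore constant on the solution set. Compute one rational solution of each nonempty system among these O(N³) systems, and return the best. ∎
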